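# Existence and Learning of Group-Stable Coalition Structures in Large Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coalition structure is *group-stable* if no small group of agents benefits from a coordinated move. Such structures need not exist, and known guarantees for learning them from noisy feedback assume that one exists with a positive margin. We determine what happens in a typical large game. In a symmetric additively separable hedonic game with $n$ agents and independent standard Gaussian utilities, we show that with high probability some partition is strongly Nash stable against all groups of up to $cn$ agents, with margin $c\sqrt n$, for an absolute constant $c>0$. Both orders are optimal. We then find the exact amount of feedback needed to learn a stable partition. For every $k=o(n)$, under semi-bandit feedback with noise variance $\sigma^2$, learning a $k$-strongly Nash stable partition has a sharp threshold at
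$$(2+\sqrt2)^2\,\sigma^2\,\frac{\log n}{\log (n/k)}$$
rounds. Above the threshold one learner succeeds with high probability, and below it every learner fails with high probability. For $k$-size core stability with $k\ge2$, the same holds with constant $1/2$. In particular, at constant noise, a constant number of rounds suffices against groups of size $n^{0.99}$. The proof rests on a planted random game that repairs its own errors.

## 1 Introduction

A large organization wants to divide its staff into units. It can run a few trial periods, each giving a rough impression of how well colleagues work together. After that, the units should last, so no faction of employees should be able to gain by arranging transfers together. With thousands of employees there is an enormous number of factions, and a single one can upset the arrangement. The organization faces two questions. Is a lasting arrangement likely to exist? How many trial periods does it take to find one?

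Cohen and Wooldridge [8] formalized this problem as online learning in symmetric *additively separable hedonic games* (ASHGs) [5]. Their target is *$k$-strong Nash stability* [4], which forbids profitable joint moves by at most $k$ agents. Stable partitions can fail to exist [2, 8]. Their bound on the number of rounds without a declaration of stability, of order $n^4\sigma^2\log T/\Delta_\star^2$ over a horizon $T$, therefore assumes that some partition is stable with slack $\Delta_\star>0$.

In their experiments, symmetric games with independent centered utilities almost always have a stable partition. Those games have at most seven agents and $k\le3$. This leaves open whether existence is an effect of small size, how large the margin typically is, and what learning costs in a large game.

**Our Contributions.** We answer these questions for independent Gaussian utilities.

First, stability against groups of *linear* size is typical (Section 3). With high probability, some partition makes every deviation by at most $cn$ agents cost one of them at least $c\sqrt n$. No partition has margin above $3\sqrt n$, even against single agents.

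Second, we determine the number of rounds needed to learn a stable partition, including the leading constant, for every $k=o(n)$ (Section 4). The thresholds for $k$-strong Nash stability and $k$-size core stability are
$$m_{\rm SNS}=(2+\sqrt2)^2\,\frac{\sigma^2\log n}{\log(n/k)},\qquad m_{\rm SCS}=\frac12\cdot\frac{\sigma^2\log n}{\log(n/k)}. \tag{1}$$
For example, if $\sigma=1$, $k=\lfloor\sqrt n\rfloor$ and $n\to\infty$, then 24 rounds suffice and 23 do not. The learner thus achieves *exact* stability while every individual utility is still uncertain by a constant. The lower bound holds for all adaptive learners and all partitions.

Third, $O(1+\sigma^2\log(nT)/\log(n/k))$ rounds typically suffice for a declaration of stability that is sound on *every* game. On Gaussian games, the bound of [8] is of order at least $n^3\sigma^2\log T$.

Like [8], we allow the learner an exact optimization oracle. Our results concern existence and information, not running time.

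**Related Work.** Symmetric ASHGs always have a Nash stable partition [5], but their core can be empty [2]. Bounded-size core stability is studied in [11, 12], and online learning of Nash stability in [7]. Bullinger and Kraiczy [6] initiated the asymptotic study of random ASHGs, for single-agent deviations and independent directed utilities. We know of no earlier high-probability existence theorem for $k$-strong Nash stability with centered random utilities, even for $k=2$.

The closest mathematical work concerns bisections in which every vertex prefers its own side. Minzer, Sah and Sawhney [17] found the optimal margin, of order $\sqrt n$, in $G(n,1/2)$, using a computer-assisted second-moment argument. Dandi, Gamarnik and Zdeborová [10] treat general weights, including Gaussian ones, but allow $o(n)$ exceptional vertices. These results have two parts and no option to leave. Our problem includes that option and tolerates no exceptional agent, and the threshold (1) requires the number of coalitions to diverge.

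Our technique draws on several earlier ideas. Planting is a standard tool for random constraint problems [1]. Strengthening a weak second-moment bound by concentration goes back to Frieze [14]. Correcting violated constraints in ever smaller stages resembles the perceptron algorithm of Kim and Roche [16]. We also follow [17] in using vertex symmetry and an inequality of Talagrand to raise a constant probability to a high one. The new step is to let later stages of a planted model correct the error made in transporting its earlier stages to the true distribution.

## 2 Preliminaries

Let $N=[n]$. A *game* is a symmetric matrix $v$ with zero diagonal, and $u_i(C,v)=\sum_{l\in C}v_{il}$ for $C\subseteq N$. We write $\pi(i)$ for the coalition of agent $i$ in a partition $\pi$.

In a *deviation* by a nonempty group $C$, each member of $C$ joins either what remains of a coalition of $\pi$ or a new coalition of deviators. The resulting partition $\pi'$ must have $\pi'(i)\neq\pi(i)$ for all $i\in C$. The *loss* of $i$ is $u_i(\pi(i),v)-u_i(\pi'(i),v)$.

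**Definition 1 ($(\varepsilon,k)$-Strong Nash Stability [4, 8]).** *Let $\mathrm{Gap}_k(\pi,v)$ be the minimum, over deviations by at most $k$ agents, of the largest loss of a deviator. A partition is $(\varepsilon,k)$-SNS if $\mathrm{Gap}_k(\pi,v)\ge\varepsilon$, and $k$-SNS if it is $(0,k)$-SNS.*

**Definition 2 ($k$-Size Core Stability [11, 12]).** *A partition is $k$-SCS if no nonempty $C$ with $|C|\le k$ has $u_i(C,v)>u_i(\pi(i),v)$ for all $i\in C$.*

Every $k$-SNS partition is $k$-SCS. In a *Gaussian game*, the utilities $v_{il}$ with $i<l$ are independent $\mathcal N(0,1)$ variables.

Under *semi-bandit feedback*, the learner forms a partition in each round. For each pair in a common coalition, it observes $v_{il}$ plus independent $\mathcal N(0,\sigma^2)$ noise. The known parameters $k$ and $\sigma>0$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, over the game, the noise and the learner. Logarithms are natural. We write
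$$\Lambda=\log(n/k),\qquad \psi(t)=\sqrt{t\log(en/t)}.$$
The function $\psi$ is increasing on $(0,n]$.

## 3 Stability against Groups of Linear Size

We look for a partition into $q$ coalitions of about equal size. Put
$$s=n/q,\qquad L=\log q,\qquad \lambda=\sqrt{sL},\qquad \beta=\sqrt{2L/s},\qquad \eta=L^{-2}.$$
A labeling $x\in[q]^n$ defines a partition into *blocks*. It is *balanced* if all $q$ block sizes lie in $[(1-\eta)s,(1+\eta)s]$. For a game $A$, let $S_{ic}(A)=\sum_{l:x_l=c}A_{il}$. The *soft margin* of agent $i$ is
$$M_i(A,x)=S_{i,x_i}(A)-\frac1\beta\log\Big(q^2+\sum_{c\ne x_i}e^{\beta S_{ic}(A)}\Big).$$
It is a lower bound on her loss from any unilateral move. Since $\beta^{-1}\log q^2=\sqrt2\lambda$, her utility is at least $M_i+\sqrt2\lambda$.

An agent's best outside block is typically worth about $\sqrt2\lambda$, and no block can give its members much more than $2\lambda$ on average. Our main technical result attains the difference for all agents at once.

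**Theorem 3.1 (Margin for Every Agent).** *Let $q\to\infty$ with $s\ge\log^6n$, and fix $\delta>0$. W.h.p., a Gaussian game $W$ has a balanced labeling $x$ with $\min_iM_i(W,x)\ge(2-\sqrt2-\delta)\lambda$.*

*Proof sketch.* We choose $x$ first and build the game as a sum of layers with geometrically decreasing weights. The first layer favors the blocks of $x$, and the next compensates unlucky agents. A second-moment bound shows that the layers are at relative entropy $o(\lambda^2)$ from pure noise. A triangular transport map turns them into exactly pure noise, but may damage some agents. Because the map is triangular, the damage in one layer is known before later layers are drawn, so those layers can repair it (Appendix B.1).

A margin against single agents also protects against groups.

**Lemma 3.2 (From Agents to Groups).** *W.h.p., a Gaussian game $v$ satisfies $\mathrm{Gap}_k(\pi,v)\ge\mathrm{Gap}_1(\pi,v)-7\psi(k)$ for every $k$ and every partition $\pi$ whose coalitions all have more than $k$ members.*

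**Theorem 3.3 (Existence).** *There is an absolute constant $c>0$ such that, w.h.p., a Gaussian game $v$ satisfies*
$$c\sqrt n\le\max_\pi\mathrm{Gap}_{\lceil cn\rceil}(\pi,v)\le\max_\pi\mathrm{Gap}_1(\pi,v)\le3\sqrt n.$$

*Proof sketch.* For a large constant $q$, Theorem 3.1 gives a margin of order $\sqrt n$ against single agents with probability at least $1/2$. The best such margin has variance $O(n/\log n)$, so this holds w.h.p. Lemma 3.2 extends it to groups (Appendices B.2 and B.3).

## 4 The Learning Threshold under Semi-Bandit Feedback

Our learner uses coalitions only as large as needed to withstand groups of size $k$. Smaller coalitions have a better ratio of margin to estimation error.

> **Algorithm 1** Soft-Margin Partitioning
>
> **Input:** $n$, $k$, $\sigma^2$, a number of rounds $m$, and a constant $\zeta>0$.
>
> 1. Form the grand coalition for $m$ rounds. Let $W$ be the matrix of empirical means, divided by $\sqrt{1+\sigma^2/m}$.
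> 2. Set $q=\lfloor n/\max\{k/\zeta,\log^6n\}\rfloor$.
> 3. Find a balanced labeling $x$ maximizing $\min_iM_i(W,x)$, and form its partition in all later rounds.

In the next two theorems the game is Gaussian, $k=o(n)$, and $\theta\in(0,1)$ is fixed.

**Theorem 4.1 (Success above the Threshold).** *For a sufficiently small $\zeta=\zeta(\theta)$, the partition found by Algorithm 1 is w.h.p.*

*(a) $(\sqrt{k\Lambda},k)$-SNS, if $m\ge(1+\theta)m_{\rm SNS}$;*

*(b) $k$-SCS, if $m\ge(1+\theta)m_{\rm SCS}$.*

**Theorem 4.2 (Failure below the Threshold).** *For every learner, the partition formed after $m$ rounds of feedback is w.h.p.*

*(a) not $k$-SNS, if $m\le(1-\theta)m_{\rm SNS}$;*

*(b) not $k$-SCS, if $k\ge2$ and $m\le(1-\theta)m_{\rm SCS}$.*

*Proof sketch.* The observed margin is $(2-\sqrt2)\sqrt{sL}$. On the same scale, a comparison of two blocks has posterior standard deviation $\sigma\sqrt{2s/m}$. The unluckiest agent is off by $\sqrt{2\log n}$ standard deviations. Equating margin and error, with $L\approx\Lambda$, gives $m_{\rm SNS}$. For the core, only an agent's own utility $2\sqrt{sL}$ matters, and its standard deviation is $\sigma\sqrt{s/m}$.

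For the converse, we show that stability forces half of the agents into coalitions of size $\Omega(k)$. In every such partition, $n^{1-o(1)}$ agents have an observed margin no better, relative to its error, than the one above (Appendices C.1 and C.2).

The learner of [8] also declares whether a stable partition exists, and must rarely do so wrongly. This guarantee can be added without trusting the random model.

**Corollary 4.3 (Sound Declarations).** *Let $k=o(n)$ and $\alpha\in(0,1)$, and let $n$ be large. There is a learner that, after $O(1+\sigma^2\log(n/\alpha)/\Lambda)$ rounds, either declares a partition stable or abstains, with the following guarantees.*

*(a) On every game, it declares a partition that is not $(\sqrt{k\Lambda},k)$-SNS with probability at most $\alpha$.*

*(b) On a Gaussian game, it abstains with probability at most $\alpha+o(1)$.*

For a known horizon $T$, take $\alpha=1/(nT)$ and keep the declared partition. The non-existence error of [8] is then at most $1/n$ on every game. On a Gaussian game, w.h.p., no existence errors or regret occur after the initial rounds, for any $\varepsilon\le\sqrt{k\Lambda}$.

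## 5 Conclusions, Limitations, and Future Work

In large Gaussian games, partitions that withstand a constant fraction of all agents exist with a wide margin. For smaller groups, the cost of learning is given exactly by (1). Resisting groups of size $n^{o(1)}$ takes asymptotically no more feedback than resisting individuals.

The results are asymptotic and do not predict behavior for small $n$. We prove them for Gaussian utilities and noise, not for the integer-valued distributions used in the experiments of [8]. Existence for $k=n$ remains open, as does the threshold under coalition-level feedback. We also give no efficient implementation of step 3 of Algorithm 1. Evidence from spin glasses suggests that optima with a large margin are hard to find [3, 15].

## A Probabilistic Tools

Let $\gamma$ be standard Gaussian measure, $\Phi$ the standard normal distribution function, and $\bar\Phi=1-\Phi$. We use four known facts.

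**Concentration.** Under $\gamma$, a $K$-Lipschitz function exceeds its mean by more than $z$ with probability at most $e^{-z^2/(2K^2)}$.

**Finner's inequality [13].** If $f_1,\dots,f_n\ge0$ are functions of independent variables, and each variable is used by at most two of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$. This applies to functions of distinct rows of a Gaussian game.

**Triangular transport [18].** Let $Y$ have density $p$ with respect to $\gamma$. Let $F_r$ be the conditional distribution function of coordinate $Y_r$ given the preceding coordinates, and put $G_r=\Phi^{-1}(F_r(Y_r))$. Then $G\sim\gamma$ and
$$\mathbb E\|G-Y\|^2\le2\int p\log p\,d\gamma\le2\log\int p^2\,d\gamma. \tag{2}$$
The first inequality is Talagrand's one-dimensional inequality for the monotone coupling, summed by the chain rule. The second is Jensen's inequality.

**Talagrand's $L^1$–$L^2$ inequality (see [9]).** There is an absolute $C$ such that every Lipschitz $f$ satisfies
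$$\mathrm{Var}_\gamma f\le C\sum_e\frac{\|\partial_ef\|_2^2}{1+\log(\|\partial_ef\|_2/\|\partial_ef\|_1)}.$$

We also need a bound on the welfare $w(S)=\sum_{i\in S}u_i(S,v)$ of a coalition.

**Lemma A.1.** *Fix $\delta\in(0,1]$. In a Gaussian game, w.h.p., every coalition $S$ of every size $t$ satisfies*
$$w(S)\le2t\sqrt{(1+\delta)(t-1)\log(en/t)}\le3t\,\psi(t).$$

*Proof.* The variable $w(S)$ is $\mathcal N(0,2t(t-1))$, so it violates the bound with probability at most $(en/t)^{-(1+\delta)t}$. There are at most $(en/t)^t$ coalitions of size $t$, and $\sum_t(en/t)^{-\delta t}=o(1)$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

It suffices to prove the bound with $20\delta$ in place of $\delta$, for $\delta\le1/10$. Implicit constants may depend on $\delta$, and $q$ is large. The definition of the soft margin gives
$$M_i(A+A',x)\ge M_i(A,x)+S_{i,x_i}(A')-\max\{0,\max_{c\ne x_i}S_{ic}(A')\}. \tag{3}$$
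In particular, adding $A'$ lowers $M_i$ by at most $2\max_c|S_{ic}(A')|$. Define the *deficit*
$$d_i(A,x)=\big(-M_i(A,x)-\sqrt2\lambda\big)_+/\sqrt s.$$

**Lemma B.1.** *Let $x$ be balanced and let $A$ be a Gaussian game multiplied by a constant in $(0,1]$. For weights $\theta_i\in[0,1/64]$,*
$$\mathbb E\exp\Big(\sum_i\theta_id_i(A,x)^2\Big)\le\exp\Big(32\sum_i\theta_i\Big).$$

*Proof.* The function $-M_i$ depends only on row $i$. Its gradient has squared norm at most $2(1+\eta)s\le4s$. Since $\mathbb Ee^{\beta S_{ic}}\le q^{1+\eta}$, Jensen's inequality gives
$$\mathbb E[-M_i]\le\beta^{-1}\log(q^2+q^{2+\eta})\le\sqrt2\lambda+\sqrt s.$$
Hence $\Pr[d_i>1+z]\le e^{-z^2/8}$, and so $\mathbb Ee^{d_i^2/32}\le2e^{1/16}\le e$. By Jensen's inequality, $\mathbb Ee^{2\theta_id_i^2}\le e^{64\theta_i}$. Now apply Finner's inequality. ∎

**The planted game.** An *array* has one real entry for each ordered pair of distinct agents, and arrays carry the Euclidean inner product. Put $\widehat A=(A+A^{\mathsf T})/\sqrt2$. If $A$ is a standard Gaussian array, then $\widehat A$ is a Gaussian game. Set
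$$\nu=(1-\delta)\beta,\qquad\kappa=\delta/20,\qquad t_j=\delta2^{-j}\ \ (1\le j\le n),\qquad t_0=\Big(1-\sum_{j=1}^nt_j^2\Big)^{1/2}.$$

Draw a uniform $x\in[q]^n$ and an independent standard Gaussian array $Z_0$. Condition on the event $\Omega$ that $x$ is balanced and
$$\sum_{i\ne l\in S}Z_0(i,l)\le\kappa\nu|S|(|S|-1)\quad\text{for every subset $S$ of a block with }|S|\ge s/2. \tag{4}$$
Before conditioning, $\Pr[\Omega^c]\le2qe^{-\eta^2s/3}+q4^se^{-\kappa^2\nu^2s^2/10}=o(1)$.

Let $Z_1,\dots,Z_n$ be further independent standard Gaussian arrays. We define *layers* $Y_j=Z_j+D_j$ in order, with drifts $D_j$ given below. Once $Y_0,\dots,Y_j$ are defined, let $G_0,\dots,G_j$ be their image under the triangular map for their joint law, with $x$ averaged out. Adding a layer does not change the earlier $G_j$. We extend these maps measurably to all arguments.

The first drift is
$$D_0(i,l)=\nu\big(\mathbb 1\{x_i=x_l\}-1/q\big).$$
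For $j\ge1$, the drift is $D_j(i,l)=2b_j(i)\mathbb 1\{x_i=x_l\}/\sqrt s$, where $b_j\ge0$ is a *repair vector*. By (3), adding $t_j\widehat D_j$ to a game raises each $M_i$ by at least $t_jb_j(i)\sqrt s$.

The transport error and the excess noise of agent $i$ in layer $j$ are
$$e_j(i)=\frac{\max_c|S_{ic}(\widehat G_j-\widehat Y_j)|}{\sqrt s},\qquad h_j(i)=\Big(\frac{\max_c|S_{ic}(\widehat Z_j)|}{\sqrt s}-4\sqrt{jL}\Big)_+,$$
except that $h_0=0$. The repair vectors are as follows.

- Set $b_1(i)=d_i(t_0\widehat Z_0,x)/t_1$. If the sum of $b_1(i)^2$ over some block exceeds $\kappa\lambda^2$, set $b_1=0$ instead.
- For $0\le j\le n-2$, set $b_{j+2}=(8/\delta)(e_j+h_j)$. If this makes $\sum_{r=2}^{j+2}\|b_r\|^2$ exceed $\kappa\lambda^2$, set $b_{j+2}=0$ instead.

Substituting $Z_r=Y_r-D_r$ shows that $D_j$ is a function of $x,Y_0,\dots,Y_{j-1}$. The two caps hold for all values of these arguments.

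**Lemma B.2.** $\sum_{j=0}^n\mathbb E\|G_j-Y_j\|^2=o(\lambda^2)$.

*Proof.* The density of $Y=(Y_0,\dots,Y_n)$ with respect to $\gamma$ is
$$p=\frac{q^{-n}}{\Pr[\Omega]}\sum_{x\text{ balanced}}p_x\mathbb 1_{\Omega_x},\qquad p_x(y)=\exp\sum_j\Big(\langle D_j,y_j\rangle-\tfrac12\|D_j\|^2\Big),$$
where $\Omega_x$ is the event that $y_0-D_0$ satisfies (4). By (2), it suffices to show that $\log\int p^2d\gamma=o(\lambda^2)$.

Fix balanced $x,x'$, and mark quantities belonging to $x'$ with primes. Completing the square gives
$$I(x,x'):=\int p_xp_{x'}\mathbb 1_{\Omega_x}\mathbb 1_{\Omega_{x'}}\,d\gamma\le\mathbb E_*\Big[\mathbb 1_{\Omega_x}\exp\sum_j\langle D_j,D_j'\rangle\Big].$$
Under $\mathbb E_*$, the layers are generated by $Y_j=\xi_j+D_j+D_j'$, with independent standard Gaussian arrays $\xi_j$.

A *cell* is one of the $q^2$ intersections of a block of $x$ with a block of $x'$. A cell of size $a$ is *small* if $a\le\eta s$ and *large* otherwise. Let $a_i$ be the size of the cell containing $i$, and put
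$$Q=\sum_{\text{small}}a(a-1),\qquad V=\sum_{\text{large}}a.$$

*Layer 0.* Each labeling has at least $n(s-1)$ ordered pairs inside blocks. Expanding the inner product gives
$$\langle D_0,D_0'\rangle\le\nu^2\Big(\sum_{\text{cells}}a(a-1)-s^2+2s\Big). \tag{5}$$

*Repair layers.* For $j\ge1$,
$$\langle D_j,D_j'\rangle=\frac4s\sum_ib_j(i)b_j'(i)(a_i-1).$$
By the caps and Cauchy–Schwarz, the layers $j\ge2$ together contribute at most $4\kappa L(\eta s+V)$. The large cells contribute at most $4\kappa LV$ in layer 1.

It remains to treat the small cells in layer 1. Under $\mathbb E_*$, the vector $b_1$ is computed from $Y_0-D_0=\xi_0+D_0'$. Let $\ell_i\le2s$ be the total size of the large cells in the $x'$-block of $i$, so that $\sum_i\ell_i\le2sV$. Since $(1+\eta)/q\le\eta$, the sums over blocks of $x$ satisfy
$$|S_{ic}(\widehat{D_0'})|\le2\sqrt{L/s}\,(\eta s+\ell_i).$$
Put $\tilde d_i=d_i(t_0\widehat\xi_0,x)$. By (3), $t_1b_1(i)\le\tilde d_i+4\sqrt L(\eta+\ell_i/s)$, and so $b_1(i)^2=O(\tilde d_i^2+1+L\ell_i/s)$. The symmetric bound holds for $b_1'$. Using $2bb'\le b^2+b'^2$, the small cells contribute at most
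$$X+O(Q/s+\eta LV),\qquad X=C_\delta\sum_{i:\,a_i\le\eta s}\frac{a_i-1}{s}\big(\tilde d_i^2+\tilde d_i'^2\big),$$
for a constant $C_\delta$.

*Taking the expectation.* The weights in $X$ are $O(\eta)$. Cauchy–Schwarz and Lemma B.1 therefore give $\mathbb E_*e^{X/\kappa}\le e^{O(Q/s)}$.

On a cell of size $a\ge s/2$, condition (4) forces the sum of the entries of $\xi_0$ to be at most $-(1-2\kappa)\nu a(a-1)$. These sums are independent across cells. Since $(1-\kappa)(1-2\kappa)^2\ge1-5\kappa$, Hölder's inequality gives
$$\mathbb E_*[e^X\mathbb 1_{\Omega_x}]\le\exp\Big(O(Q/s)-\frac{1-5\kappa}2\,\nu^2\sum_{a\ge s/2}a(a-1)\Big). \tag{6}$$

Now collect the terms belonging to a large cell. If $a<s/2$, then (5) contributes at most $(1-\delta)^2La$. If $a\ge s/2$, then (5) and (6) together contribute at most $(1-\delta)^2(1+5\kappa)(1+\eta)La$. The repair layers add $(8\kappa+O(\eta))La$. In both cases the total is at most $(1-\delta)La$. Thus, for some $\omega=\nu^2+O(1/s)=(1+o(1))\nu^2$,
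$$I(x,x')\le e^{-\nu^2s^2+o(\lambda^2)}\prod_{\text{cells}}\varphi(a),\qquad\varphi(a)=\begin{cases}e^{\omega a(a-1)},&a\le\eta s,\\ q^{(1-\delta)a},&a>\eta s.\end{cases} \tag{7}$$

*Averaging over labelings.* We average the right side of (7) over all pairs of labelings. The cell sizes are distributed as $q^2$ independent Poisson variables of mean $\mu=s/q$, conditioned on having sum $n$. That event has probability at least $1/(e\sqrt n)$. Writing $P_a$ for the Poisson probabilities, the average of the product is at most $e\sqrt n\,(\sum_aP_a\varphi(a))^{q^2}$.

Since $P_a\le(e\mu/a)^a$, the large sizes contribute
$$\sum_{a>\eta s}P_a\varphi(a)\le\sum_{a>\eta s}(eL^2q^{-\delta})^a\le2^{1-\eta s}=o(q^{-2}).$$
For the small sizes, let $H=\sum_{a\le\eta s}P_a\varphi(a)$, and let $r_a=P_a\varphi(a)/H$ for $a\le\eta s$. Then $ar_a\le\mu e^{2\omega\eta s}r_{a-1}$, so $\sum_aa(a-1)r_a\le\mu^2e^{4\omega\eta s}$. By Jensen's inequality,
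$$1/H\ge\sum_ar_ae^{-\omega a(a-1)}\ge\exp\big(-\omega\mu^2e^{4\omega\eta s}\big).$$
Here $\omega\eta s=O(1/L)$ and $q^2\mu^2=s^2$. Since $\nu^2s^2\le2\lambda^2$, we conclude that
$$\log\int p^2d\gamma\le-\nu^2s^2+(1+o(1))\nu^2s^2+o(\lambda^2)+O(\log n)=o(\lambda^2).\qquad∎$$

**The caps are not reached.** By Lemma B.1 with weights $1/64$ on one block, the first cap is exceeded with probability at most $2q\exp(s-\kappa t_1^2\lambda^2/64)=o(1)$.

For the second cap, Cauchy–Schwarz gives $\|e_j\|^2\le4\|G_j-Y_j\|^2$. For $j\ge1$ we have $\Pr[h_j(i)>z]\le2q^{1-4j}e^{-z^2/4}$, so $\sum_j\mathbb E\|h_j\|^2=O(nq^{-3})=o(\lambda^2)$. By Lemma B.2 and Markov's inequality, w.h.p.
$$\sum_{j=0}^n\|(8/\delta)(e_j+h_j)\|^2\le\kappa\lambda^2. \tag{8}$$
Hence, w.h.p., no repair vector is set to zero by a cap.

**The final game.** The arrays $G_j$ are independent and standard Gaussian, so $W=\sum_jt_j\widehat G_j$ is exactly a Gaussian game. Expand $G_j=Z_j+D_j+(G_j-Y_j)$ and apply (3) term by term, on the event just described.

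- The term $t_0\widehat Z_0$, together with the repair $b_1$, gives soft margin at least $-\sqrt2\lambda$.
- The term $t_0\widehat D_0$ adds at least $t_0\sqrt2\nu(1-1/q)((1-\eta)s-1)\ge(2-3\delta)\lambda$.
- The other noise terms and the transport errors remove at most $8\lambda\sum_{j\ge1}t_j\sqrt j+2\sqrt s\sum_{j\ge0}t_j(e_j(i)+h_j(i))$. The first part is at most $16\delta\lambda$.
- For $j\le n-2$, the repair $b_{j+2}$ cancels term $j$ of the second part, because $8t_{j+2}/\delta\ge2t_j$. By (8), the last two terms are $O(2^{-n}\sqrt s\,\lambda)=o(1)$.

Thus, w.h.p., $M_i(W,x)\ge(2-\sqrt2-20\delta)\lambda$ for all $i$. This proves Theorem 3.1. ∎

### B.2 Proof of Lemma 3.2

Consider a deviation by at most $k$ agents. Every coalition of $\pi$ retains a non-deviator. Call a deviator a *mover* if she does not end up with the non-deviators of her own coalition. The set $K$ of movers has size $j\in[1,k]$. We prove the stronger statement that
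$$\text{the average loss of the movers is at least }\mathrm{Gap}_1(\pi,v)-7\psi(k). \tag{9}$$

For $i\in K$, let $B_i$ be the coalition of $\pi$ whose remainder she joins, with $B_i=\emptyset$ if her coalition is new. Her loss is
$$\big[u_i(\pi(i),v)-u_i(B_i,v)\big]+u_i(B_i\cap K,v)-u_i(\pi'(i)\cap K,v).$$
The bracket is at least $\mathrm{Gap}_1(\pi,v)$. By Lemma A.1, $\sum_{i\in K}u_i(\pi'(i)\cap K,v)\le3j\psi(k)$.

The sum $\sum_{i\in K}u_i(B_i\cap K,v)$ is a linear form in the utilities inside $K$, with coefficients in $\{0,1,2\}$. Its variance is at most $2j^2$. The form is determined by $K$ and by an origin label and a destination label for each mover. There are at most $n/j+1$ labels, so over all $k$ and $\pi$ there are at most $(en/j)^{3j}$ such forms. Each is below $-4j\psi(j)$ with probability at most $(en/j)^{-4j}$. A union bound over the forms and over $j$ proves (9). ∎

### B.3 Proof of Theorem 3.3

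There is a fixed $q\ge3$ such that, for all large $n$, some balanced labeling has $\min_iM_i\ge\lambda/2$ with probability at least $1/2$. Otherwise we could choose, for each $q$, an arbitrarily large $n$ for which this fails. The resulting sequence would contradict Theorem 3.1, since $2-\sqrt2>1/2$.

Fix this $q$, so that $\lambda=\Theta(\sqrt n)$. Let $f(v)$ be the maximum of $\mathrm{Gap}_1$ over balanced labelings. It is a maximum of minima of finitely many linear forms. Each form has coefficients in $\{0,\pm1\}$ and involves only pairs containing one particular agent. Hence, almost everywhere, at most $n-1$ partial derivatives of $f$ are nonzero. By symmetry among agents, each is nonzero with probability at most $2/n$.

The $L^1$–$L^2$ inequality now gives $\mathrm{Var}f=O(n/\log n)$. Since $\Pr[f\ge\lambda/2]\ge1/2$, Chebyshev's inequality yields $f\ge\lambda/4$ w.h.p. Choose $c$ so small that $k=\lceil cn\rceil$ satisfies $k<(1-\eta)s$, $7\psi(k)\le\lambda/8$ and $c\sqrt n\le\lambda/8$. Lemma 3.2 gives the lower bound.

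For the upper bound, Lemma A.1 shows that every coalition has a member with utility at most $3\sqrt n$. If the coalition is not a singleton, she can leave it at that loss. The partition into singletons has negative gap w.h.p. ∎

## C Proofs for Section 4

Suppose that every pair is observed with total precision $R^2$; for $m$ rounds of the grand coalition, $R^2=m/\sigma^2$. Gaussian conditioning gives
$$v=\rho W+\tau Z,\qquad\rho^2+\tau^2=1,\qquad\rho/\tau=R. \tag{10}$$
Here $W$ is the standardized precision-weighted mean of the observations. Both $W$ and $Z$ are Gaussian games, and $Z$ is independent of all the observations.

### C.1 Proof of Theorem 4.1

Fix $\delta\le1/10$ with $(1+\theta)(1-\delta)^4>1+\theta/2$, and then fix $\zeta$ with $7\sqrt{2\zeta}\le\delta/8$. The choice of $q$ gives $q\to\infty$, $L=(1-o(1))\Lambda$, $s\ge\log^6n$ and $k\le\zeta s$. For large $n$,
$$7\psi(k)\le7\sqrt{\zeta s\,(L+\log(e/\zeta))}\le\delta\lambda/8. \tag{11}$$
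In both parts $R^2\ge1/2$, so $\rho\ge1/2$.

By Theorem 3.1, w.h.p. the chosen labeling has $M_i(W,x)\ge g:=(1-\delta)(2-\sqrt2)\lambda$ for all $i$. Condition on observations for which this holds, and let $\pi$ be the chosen partition.

(a) Fix an agent, and let $\Delta_c$ range over her losses under $W$ from unilateral moves, including the move to a singleton. The bound on her soft margin implies
$$\Delta_c\ge g\qquad\text{and}\qquad\sum_ce^{-\beta(\Delta_c-g)}\le1.$$
Her true loss is $\rho\Delta_c$ plus a centered Gaussian of variance at most $2\tau^2(1+\eta)s$. It is below $\rho\delta g$ with probability at most $\exp(-A(\Delta_c-\delta g)^2)$, where $A=R^2/(4(1+\eta)s)$.

Put $g_1=(1-\delta)g\le\lambda$. Since $(2+\sqrt2)(2-\sqrt2)=2$, we have $Ag_1^2\ge(1+\theta/2)\log n$ for large $n$. It follows that $2Ag_1\ge2L/\lambda\ge\beta$, and so
$$A(\Delta_c-\delta g)^2\ge Ag_1^2+2Ag_1(\Delta_c-g)\ge(1+\theta/2)\log n+\beta(\Delta_c-g).$$
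Summed over moves and agents, the failure probability is at most $n^{-\theta/2}$. Thus, w.h.p., $\mathrm{Gap}_1(\pi,v)\ge\rho\delta g\ge\delta\lambda/4$.

By (9) and (11), the movers in every deviation by at most $k$ agents then lose on average at least
$$g_0:=\delta\lambda/8\ge7\sqrt{k\Lambda}. \tag{12}$$

(b) Each agent's utility under $W$ is at least $g+\sqrt2\lambda\ge(2-\delta)\lambda$. Her true utility is below $\rho\delta\lambda$ with probability at most
$$\exp\big(-2R^2(1-\delta)^2L/(1+\eta)\big)\le n^{-1-\theta/2}.$$
So, w.h.p., every agent has utility at least $\delta\lambda/2\ge3\psi(k)$. By Lemma A.1, no coalition of size at most $k$ gives all its members more. ∎

### C.2 Proof of Theorem 4.2

Call a partition *coarse* if more than $n/2$ agents lie in coalitions of size greater than $\max\{1,\zeta_0k\}$. The absolute constant $\zeta_0\in(0,1)$ is fixed in the next lemma.

**Lemma C.1.** *For a sufficiently small $\zeta_0$ and $k=o(n)$, w.h.p. every $k$-SNS partition of a Gaussian game is coarse. If $k\ge2$, so is every $k$-SCS partition.*

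*Proof.* Suppose first that $\zeta_0k<2$. A partition that is not coarse then has at least $n/2$ singletons. By a union bound, w.h.p. every set of at least $n/2$ agents contains a pair with positive utility. Such a pair violates both $1$-SNS and $2$-SCS.

Now suppose that $\zeta_0k\ge2$. We claim that, w.h.p., every set $U$ of at least $n/2$ agents contains disjoint coalitions of size at most $k$ with total welfare at least $c_0n\sqrt{k\Lambda}$, for an absolute $c_0>0$.

Fix $U$, and put $h=\lfloor k/2\rfloor$ and $r=\lfloor n/(4h)\rfloor$. Take $r$ disjoint subsets of $U$ of size $h$. Let each of $rh$ further agents of $U$ apply to the subset she values most, and let each subset accept up to $h$ applicants in order of index. The choices are independent and uniform. They are also independent of the values attained, which have mean $\Omega(\sqrt{h\log r})$. Each subset accepts at least $h-\sqrt h/2\ge h/2$ applicants in expectation. All other utilities in the resulting coalitions are centered and independent of the choices.

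The maximum total welfare in $U$ therefore has expectation at least $2c_0n\sqrt{k\Lambda}$. It is $\sqrt{2nk}$-Lipschitz, so it falls below $c_0n\sqrt{k\Lambda}$ with probability at most $e^{-c_0^2n\Lambda/4}=o(2^{-n})$. A union bound over $U$ proves the claim.

Next we use a standard argument for the price of anarchy of the core. If $\pi$ is $k$-SCS and $|C|\le k$, then
$$\sum_{i\in C}u_i(\pi(i),v)\ge w(C)/2.$$
Otherwise, an inclusion-minimal maximizer of $w(S)/2-\sum_{i\in S}u_i(\pi(i),v)$ over $S\subseteq C$ is nonempty. Removing any member $i$ lowers this objective, so $u_i(S,v)>u_i(\pi(i),v)$, and $S$ blocks. Taking $|C|=1$ shows that all agents have nonnegative utility in $\pi$.

If $\pi$ is not coarse, the union $U$ of its coalitions of size at most $\zeta_0k$ has at least $n/2$ agents. The claim and Lemma A.1 give
$$\tfrac12c_0n\sqrt{k\Lambda}\le\sum_{i\in U}u_i(\pi(i),v)\le3n\psi(\zeta_0k)\le3n\sqrt{2\zeta_0k\Lambda}.$$
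This is impossible for small $\zeta_0$. ∎

The *score* of a unilateral move of agent $i$ to $C\in(\pi\setminus\{\pi(i)\})\cup\{\emptyset\}$ is
$$\frac{u_i(\pi(i),W)-u_i(C,W)}{\sqrt{|\pi(i)|-1+|C|}}.$$
By (10), given the observations, a move with score $z$ is profitable with probability $\bar\Phi(Rz)$. For an agent $i$ who is not alone, let $y_i$ be the score of her move to a singleton.

**Lemma C.2.** *Fix $\delta\in(0,1/50)$. W.h.p., a Gaussian game $W$ is such that every coarse partition satisfies one of the following.*

*(i) Some agent has $y_i<-\sqrt\Lambda$.*

*(ii) At least $n/\Lambda^3$ agents have both $y_i\le(2+5\delta)\sqrt\Lambda$ and a move of score at most $(\sqrt2-1+5\delta)\sqrt\Lambda$.*

*Proof.* Suppose that (i) fails. Cover the sizes between $\max\{1,\zeta_0k\}$ and $n$ by $O(\Lambda)$ fixed intervals $[t,(1+\delta)t)$. For one interval, the union $U$ of the coalitions with these sizes has $|U|\ge n/\Lambda^2$. Let $r$ be the number of these coalitions, and put $\ell=\log(en/t)$. Then
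$$\ell\le\Lambda+O(1),\qquad\log r\ge\ell-O(\log\Lambda).$$

By Lemma A.1, the average of $y_i$ over $U$ is at most $2\sqrt{(1+\delta)\ell}$. Apply Markov's inequality to the nonnegative numbers $y_i+\sqrt\Lambda$. It shows that at least $\delta|U|/4$ agents satisfy
$$y_i\le\bar y:=2\sqrt{(1+\delta)\ell}+\delta\sqrt\Lambda\le(2+5\delta)\sqrt\Lambda.$$
If $\ell\le\Lambda/25$, then $\bar y\le(\sqrt2-1+5\delta)\sqrt\Lambda$, because $2/5<\sqrt2-1$. In that case (ii) holds.

Otherwise $r\ge e^{\Lambda/30}$. Call $i\in U$ *poor* if, under $W$, she values each of the other $r-1$ coalitions in $U$ below $(1-\delta)\sqrt{2t\log r}$. For fixed coalitions, this has probability at most
$$\big(1-\bar\Phi((1-\delta)\sqrt{2\log r})\big)^{r-1}\le e^{-r^\delta}.$$
By Finner's inequality, a given set of at least $|U|/\Lambda$ agents is entirely poor with probability at most $\exp(-|U|r^\delta/(2\Lambda))$.

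Given $t$, $r$ and $|U|$, there are at most $(2e\Lambda^2r)^{|U|}$ choices of the coalitions and of this set. Since $r^\delta/(2\Lambda)\ge1+\log(2e\Lambda^2r)$ for large $n$, the total failure probability is at most $n^3e^{-n/\Lambda^2}=o(1)$. So, w.h.p., fewer than $|U|/\Lambda$ agents are poor, simultaneously for all such partitions.

It follows that at least $(\delta/4-1/\Lambda)|U|\ge n/\Lambda^3$ agents have $y_i\le\bar y$ and are not poor. Each has a move of score at most
$$\bar y\sqrt{\frac{1+\delta}2}-(1-\delta)\sqrt{\frac{\log r}{1+\delta}}\le\big(\sqrt2(1+\delta)-(1-2\delta)\big)\sqrt\ell+\delta\sqrt\Lambda\le(\sqrt2-1+5\delta)\sqrt\Lambda.\qquad∎$$

We now prove the theorem. Let $m_*$ be the relevant threshold in (1). Give the learner an observation of every pair in each of the $m$ rounds, which includes all the feedback it could have collected. If necessary, add one further Gaussian observation per pair, so that the total precision is exactly $R^2=(1-\theta)m_*/\sigma^2$. Then (10) holds, and $Z$ is independent of these data and of the learner's randomness.

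By Lemma C.1, the probability that the learner's partition is stable and not coarse is $o(1)$. Condition on data and randomness for which the partition is coarse and the conclusion of Lemma C.2 holds.

In case (i), some agent profits from becoming a singleton with probability at least $\Phi(R\sqrt\Lambda)$. This tends to 1, since $R^2\ge(1-\theta)/2$.

In case (ii), we use the moves of score at most $(\sqrt2-1+5\delta)\sqrt\Lambda$ for part (a), and the moves to singletons for part (b). Note that
$$(2+\sqrt2)(\sqrt2-1)=\sqrt{1/2}\cdot2=\sqrt2.$$
For $\delta$ small in terms of $\theta$, each chosen move therefore has $Rz\le\sqrt{2(1-\theta/2)\log n}$. It is profitable with probability at least $n^{-1+\theta/3}$. These events depend on distinct rows of $Z$. By Finner's inequality, the probability that none occurs is at most
$$\big(1-n^{-1+\theta/3}\big)^{n/(2\Lambda^3)}=o(1).$$
A profitable unilateral move violates $k$-SNS, and a profitable move to a singleton violates $k$-SCS. ∎

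### C.3 Proof of Corollary 4.3

Run Algorithm 1 with $\theta=1/2$ and $m=\lceil3m_{\rm SNS}/2\rceil$. Let $\pi$ be its partition, and take $g_0$ from (12). Form the grand coalition for a further
$$m'=\big\lceil108\,\sigma^2s\,g_0^{-2}\log(8n^2/\alpha)\big\rceil=O\big(1+\sigma^2\log(n/\alpha)/\Lambda\big)$$
rounds. Declare $\pi$ stable if, under these fresh empirical means, the movers in every deviation by at most $k$ agents have average loss at least $2g_0/3$.

Fix any game and any balanced $\pi$. The total loss of $j$ movers is a linear form with coefficients in $[-2,2]$ and $\ell_1$-norm at most $3js$. Its empirical average over the movers has variance at most $6s\sigma^2/(jm')$. It errs by more than $g_0/3$ with probability at most $2(\alpha/(8n^2))^j$.

There are at most $(2n^2)^j$ choices of $j$ movers and their destinations. So, with probability at least $1-\alpha$, all these averages are accurate to within $g_0/3$. On that event, a declaration implies $\mathrm{Gap}_k(\pi,v)\ge g_0/3\ge\sqrt{k\Lambda}$, which proves (a). In a Gaussian game, (12) holds w.h.p., and accurate averages then pass the test. This proves (b). ∎
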